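\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\ANCTD}{\mathrm{ANCTD}}
\newcommand{\E}{\mathbb{E}}

\title{Two Bits per Example:\\ The Worst Case of Collusion-Free Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The no-clash teaching dimension $\NCTD(\cC)$ is the number of examples needed to teach the concepts of a class $\cC$ when teacher and learner may not collude in the sense of Goldman and Mathias. For a class of $m$ concepts, the classical halving argument gives $\NCTD(\cC)\le\log_2 m$. The powerset is known to need only half as many examples.

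This paper shows that the saving achieved on the powerset is available in every class: the largest $\NCTD$ of a class of $m$ concepts is $(\frac12+o(1))\log_2 m$. More generally, for every countable class and every prior $p$, there is a collusion-free teacher that uses at most $(\frac12+o(1))\log_2(1/p(C))$ examples for each concept $C$. For the average no-clash teaching dimension we obtain an exact result: it is at most $\frac12\log_2 m$, and up to redundant instances the powerset is the only class attaining this value.

Our main tool is a new family of non-clashing teachers for the powerset, defined by lattice walks. One of them teaches each subset $C$ of an $n$-element domain with at most $\min\{|C|,n-|C|\}+o(n)$ examples.
\end{abstract}

\section{Introduction}

In machine teaching, a learner has to identify a concept from labelled examples that were selected by a teacher who knows the concept. If the two parties may agree on an arbitrary code, the problem has little to do with learning. \citet{GM96} therefore required that a learner who has identified the target keep its hypothesis when further correct examples are added. \citet{KSZ19} determined the most efficient model that meets this requirement. In their \emph{no-clash} model, the only constraint is that, of any two concepts, at least one contradicts the examples assigned to the other. The number of examples needed for a class $\cC$ in the worst case is denoted by $\NCTD(\cC)$, and the number needed on average by $\ANCTD(\cC)$; see also \citet{FKSSZ23}.

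How large $\NCTD$ can be is well understood in terms of two basic parameters of a class. Over a domain of $n$ instances, the maximum is $\lceil n/2\rceil$, and the powerset $\cP_n$ attains it \citep{KSZ19}. For finite classes of VC-dimension $d$, the maximum is of order $d^2$. Here the upper bound comes from \citet{HWLW17}, and the lower bound was recently proved by \citet{HS26} and also announced by \citet{BCIM26}.

Less is known about the number $m$ of concepts. On any instance that is not constant, one of the two labels is shared by at most half of the concepts. This halving argument bounds the recursive teaching dimension, and hence $\NCTD$, by $\log m$ \citep{ZLHZ11,DFSZ14}.\footnote{All logarithms are to base $2$.} For recursive teaching the bound is attained by the powerset. No-clash teaching does better on particular classes, such as powersets, parity functions \citep{FKSSZ23} and classes induced by tournaments \citep{S23}, but we are not aware of any improvement on the constant in the halving bound that holds for all classes. Thus the worst case lies somewhere between $\frac12\log m$ and $\log m$, and we ask: \emph{is the powerset the hardest class of its size?} Put differently, can a collusion-free teacher always convey two bits with each binary-labelled example?

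We answer this question affirmatively, exactly for $\ANCTD$ and asymptotically for $\NCTD$.

(1) Our main result is that
\[
\max\{\NCTD(\cC)\mid |\cC|=m\}=\left(\tfrac12+o(1)\right)\log m\,.
\]
For each fixed $\varepsilon>0$, a teacher using at most $(\frac12+\varepsilon)\log m+O(1)$ examples can be found in polynomial time. Our $o(1)$ term decays very slowly, so we also give the bound $\NCTD(\cC)\le\lceil 0.787\log m\rceil$, which holds for every $m$.

(2) The main result is the uniform case of a coding theorem. Given any countable class and any prior $p$, a single non-clashing teacher spends at most $(\frac12+o(1))\log(1/p(C))$ examples on each concept $C$. The error term depends on $p(C)$ only. In particular, in any representation scheme, the concepts that have descriptions of $L$ bits are taught with at most $L/2+o(L)$ examples.

(3) On average, no error term is needed. We have $\ANCTD(\cC)\le\frac12\log m$, with equality if and only if $\cC$ is a powerset up to redundant instances.

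To see where the difficulty in (1) lies, recall that \citet{KSZ19} teach the powerset by grouping the instances in pairs and spending one example on each pair. This divides the number of candidates by four, provided that the four label patterns of a pair are equally frequent. Now suppose that the instances behave like independent coins, each of which is positive for $40\%$ of the concepts. Pairing is then too expensive for targets with few positive labels, because the pattern $00$ leaves $36\%$ of the candidates. Such targets should be taught by their positive examples. That rule, in turn, is too expensive for targets with many positive labels. One would like to teach each target by the examples that carry its rarer label, but then a small set clashes with each of its large supersets.

We show that the \emph{cost} of this last rule can nevertheless be achieved without clashes, up to an additive $o(n)$ on a domain of size $n$. We then show that every class contains a small subclass that is cheap to single out, or has boundedly many distinct instances, or has many instances that behave like a mixture of independent coins. In the last case the new teacher for the powerset applies, whatever the biases of the coins are.

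Several ingredients have predecessors. Singling out a small subclass by two nearly identical instances is an idea of \citet{MSWY15}. That long sequences of events contain subsequences with a very regular joint distribution is a classical theme around the theorems of Ramsey and de Finetti \citep{A85,TW98}; we prove the version that we need. Finally, our teacher for the powerset is related to a hat guessing game in which $n$ players, each seeing all hats but their own, can ensure that the number of wrong guesses exceeds the size of the smaller colour class by only $o(n)$ \citep{F04,BW10}. A strategy for this game avoids clashes between concepts that differ on one instance. A teacher has to avoid them between all pairs of concepts, and our construction is different for that reason.

\section{Preliminaries}

A \emph{concept} over a domain $\cX$ is a subset $C\subseteq\cX$, which we identify with its indicator function. A \emph{concept class} is a non-empty set of concepts. A \emph{sample} is a finite set $S\subseteq\cX\times\{0,1\}$, and $C$ is \emph{consistent} with $S$ if $C(x)=b$ for all $(x,b)\in S$. We write $\cC[S]$ for the set of concepts in $\cC$ that are consistent with $S$, and $\cP_n$ for the powerset of $[n]=\{1,\ldots,n\}$.

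\begin{definition}[\citealp{KSZ19}]
A \emph{teacher mapping} $T$ for $\cC$ assigns to each $C\in\cC$ a sample $T(C)$ with which $C$ is consistent. Distinct concepts $C,C'$ \emph{clash} if $C$ is consistent with $T(C')$ and $C'$ is consistent with $T(C)$. If no two concepts clash, $T$ is \emph{non-clashing}. For finite $\cC$, we set
\[
\NCTD(\cC)=\min_T\max_{C\in\cC}|T(C)|\qquad\mbox{and}\qquad
\ANCTD(\cC)=\min_T\frac1{|\cC|}\sum_{C\in\cC}|T(C)|\,,
\]
where $T$ ranges over the non-clashing teacher mappings for $\cC$.
\end{definition}

The non-clashing condition originates in work on sample compression \citep{KW07}. It is inherited by subclasses. We will use the following values.

\begin{proposition}[\citealp{KSZ19}]\label{prop:powerset}
$\NCTD(\cP_n)=\lceil n/2\rceil$ and $\ANCTD(\cP_n)=n/2$.
\end{proposition}

We often regard an instance $x$ as the function $C\mapsto C(x)$ on $\cC$. Two instances are \emph{equivalent} on $\cC$ if these functions are equal or complementary. A class is \emph{reduced} if no instance is constant and no two instances are equivalent. The \emph{reduced form} of a finite class is obtained by deleting the constant instances and keeping one instance from each remaining equivalence class. This changes neither the size of the class nor its $\NCTD$ or $\ANCTD$, since each example on a deleted instance can be dropped or replaced by an equivalent one. Exchanging the two labels of an instance does not change these parameters either.

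By $H(t)=-t\log t-(1-t)\log(1-t)$ we denote the binary entropy function. It is strictly concave, and so $H(t)>2t$ for $0<t<\frac12$.

\section{Splittings and a First Upper Bound}

All our teachers for general classes work recursively. They first tell the learner in which part of the class the target lies, and then continue within that part.

\begin{definition}
A \emph{splitting} of $\cC$ is a family of pairs $(\cC_j,S_j)$, consisting of \emph{cells} $\cC_j$ and samples $S_j$, such that
\begin{enumerate}
\item the cells are non-empty and partition $\cC$, and $\cC_j\subseteq\cC[S_j]$ for all $j$;
\item if $C\in\cC_i$, $C'\in\cC_j$ and $i\ne j$, then $C$ is inconsistent with $S_j$ or $C'$ is inconsistent with $S_i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:compose}
Let $(\cC_j,S_j)_j$ be a splitting of $\cC$, and let $T_j$ be a non-clashing teacher mapping for $\cC_j$. Then setting $T(C)=S_j\cup T_j(C)$ for $C\in\cC_j$ defines a non-clashing teacher mapping for $\cC$.
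\end{lemma}

\begin{proof}
A clash inside the cell $\cC_j$ would be a clash under $T_j$. A clash between two cells would violate the second condition on a splitting.
\end{proof}

We will obtain splittings in two ways, always omitting empty cells.
\begin{itemize}
\item \emph{Peeling off a sample $S$.} The cell $\cC[S]$ receives the sample $S$, and the cell $\cC\setminus\cC[S]$ receives the empty sample.
\item \emph{Splitting along a finite set $Y\subseteq\cX$.} Let $U$ be a non-clashing teacher mapping for the class $\{C\cap Y\mid C\in\cC\}$, for instance the restriction of one for the powerset of $Y$. The cell $\{C\in\cC\mid C\cap Y=A\}$ receives the sample $U(A)$.
\end{itemize}
Applied to just two instances, these operations already improve on the halving bound.

\begin{proposition}\label{prop:explicit}
Every finite class $\cC$ satisfies
\[
\NCTD(\cC)\le\left\lceil\frac{\log|\cC|}{\log(1+\sqrt2)}\right\rceil\le\lceil0.787\log|\cC|\rceil\,.
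\]
\end{proposition}

\begin{proof}
Let $\beta=\sqrt2-1$, so that $1/\beta=1+\sqrt2$ and $1-2\beta=\beta^2$. We show by induction on $m=|\cC|$ that, for all integers $d\ge0$, the inequality $m\le\beta^{-d}$ implies $\NCTD(\cC)\le d$. This is clear for $m\le2$. If $m\ge3$, then $d\ge2$, and there are two instances $x,y$ that are neither constant nor equivalent.

If each of the four label patterns on $x,y$ is shared by at most $\beta m$ concepts, we split along $\{x,y\}$. By Proposition~\ref{prop:powerset} this takes one example, and by induction $d-1$ further examples suffice in each cell.

Otherwise we may assume, after exchanging labels, that more than $\beta m$ concepts satisfy $x=y=0$. Since $x$ and $y$ are not equivalent, we may also assume, by symmetry, that some concept satisfies $x=0$ and $y=1$. If at most $\beta m$ concepts satisfy $x=1$, let $S=\{(x,1)\}$. If not, fewer than $(1-2\beta)m=\beta^2m$ concepts satisfy $x=0$ and $y=1$, and we let $S=\{(x,0),(y,1)\}$. In both cases $0<|\cC[S]|\le\beta^{|S|}m$. We peel off $S$. By induction, $d-|S|$ further examples suffice in $\cC[S]$, and $d$ examples suffice in the other cell.
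\end{proof}

\section{The Largest Value of $\ANCTD$}

For the average number of examples, our question has an exact answer.

\begin{theorem}\label{thm:average}
Every finite class $\cC$ satisfies $\ANCTD(\cC)\le\frac12\log|\cC|$. Equality holds if and only if the reduced form of $\cC$ is a powerset.
\end{theorem}

\begin{proof}
We use induction on $m=|\cC|$, the case $m=1$ being trivial. Let $x$ be any non-constant instance. It divides $\cC$ into parts $\cC'$ and $\cC''$ of sizes $tm$ and $(1-t)m$, where $0<t\le\frac12$. Peeling off the example that defines $\cC'$ gives
\begin{align*}
\ANCTD(\cC)&\le t+t\cdot\ANCTD(\cC')+(1-t)\cdot\ANCTD(\cC'')\\
&\le t+\tfrac12\log m-\tfrac12H(t)\ \le\ \tfrac12\log m\,.
\end{align*}
Call a class \emph{extremal} if it attains this bound. Powersets are extremal by Proposition~\ref{prop:powerset}. The calculation also shows that, in an extremal class, every non-constant instance divides the class into two extremal parts of equal size.

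Now let $\cC$ be extremal and reduced, over a domain $\cX$ of size $n\ge1$. Let $x,y$ be distinct instances. If $y$ were constant on one of the halves defined by $x$, it would take the opposite value throughout the other half, and so it would be equivalent to $x$. Hence $y$ bisects both halves. In other words, any two instances divide $\cC$ into four parts of size $m/4$.

Next we claim that $x+y+z \bmod 2$ is not constant for any three distinct instances $x,y,z$. Otherwise, after exchanging the labels of $z$ if necessary, the intersections of the concepts with $\{x,y,z\}$ are $\emptyset$, $\{x,y\}$, $\{y,z\}$ and $\{z,x\}$, and each occurs $m/4$ times. Assigning to them the samples $\emptyset$, $\{(x,1)\}$, $\{(y,1)\}$ and $\{(z,1)\}$, in this order, creates no clash. Splitting along $\{x,y,z\}$ then gives $\ANCTD(\cC)\le\frac34+\frac12\log(m/4)<\frac12\log m$, a contradiction.

Finally, fix $x$ and view $\cC_0=\cC[\{(x,0)\}]$ as a class over $\cX\setminus\{x\}$. We have seen that it has no constant instance. Suppose that two instances $y,z$ are equivalent on $\cC_0$. Then $y+z\bmod2$ is constant on $\cC_0$. As it takes each value on half of $\cC$, it takes the opposite value throughout $\cC\setminus\cC_0$, contrary to the claim. So $\cC_0$ is reduced and extremal. By induction $|\cC_0|=2^{n-1}$, and therefore $m=2^n$.
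\end{proof}

The teacher used for the upper bound in this proof may spend $\log m$ examples on individual concepts. The remainder of the paper shows how to spread the cost evenly.

\section{Teaching the Powerset at the Cost of the Rarer Label}\label{sec:walks}

In this section we construct a non-clashing teacher mapping for $\cP_n$ that is economical for small sets and large sets simultaneously. We begin with a general recipe, which turns any monotone integer-valued function into a teacher.

\begin{definition}\label{def:walk}
Let $R:\cP_n\to\mathbb{Z}$ be \emph{monotone}, i.e., $R(C')\le R(C)$ whenever $C'\subseteq C$. For $C\subseteq[n]$, let $\sigma_i(C)=+1$ if $i\in C$ and $\sigma_i(C)=-1$ otherwise. The \emph{walk} of $C$ is the sequence
\[
W_i(C)=-R(C)+\sigma_1(C)+\cdots+\sigma_i(C)\,,\qquad 0\le i\le n\,.
\]
The sample $T_R(C)$ consists of the examples $(i,C(i))$ for which
\begin{itemize}
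\item[(a)] $\sigma_i(C)\,W_{i-1}(C)<0$, that is, the $i$th step moves towards zero; or
\item[(b)] $W_{i-1}(C)=0$, $i\notin C$, and $R(C\cup\{i\})=R(C)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:walk}
For every monotone $R:\cP_n\to\mathbb{Z}$, the mapping $T_R$ is non-clashing. Moreover, rule (a) contributes at most $\min\{|C|,n-|C|\}+|R(C)|$ examples to $T_R(C)$.
\end{lemma}

\begin{proof}
Suppose that $C\ne C'$ clash. Then no instance on which they differ occurs in $T_R(C)$ or in $T_R(C')$. By rule (a),
\begin{equation}\label{eq:signs}
\begin{aligned}
i\in C\setminus C'&\ \Longrightarrow\ W_{i-1}(C)\ge0\ge W_{i-1}(C')\,,\\
i\in C'\setminus C&\ \Longrightarrow\ W_{i-1}(C)\le0\le W_{i-1}(C')\,.
\end{aligned}
\end{equation}
Let $\delta_i=W_i(C)-W_i(C')$. This difference increases by $2$ at the instances in $C\setminus C'$, decreases by $2$ at those in $C'\setminus C$, and is unchanged elsewhere. Let $i$ be the first instance on which the two concepts differ, say $i\in C\setminus C'$. Then $\delta_{i-1}\ge0$ and $\delta_i\ge2$. If $C'\setminus C$ were non-empty, its first element $j$ would satisfy $\delta_{j-1}\ge2$, contradicting \eqref{eq:signs}. Hence $C'\cup\{i\}\subseteq C$. Since the concepts agree before $i$, monotonicity yields
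\[
0\le\delta_{i-1}=R(C')-R(C)\le R(C')-R(C'\cup\{i\})\le0\,.
\]
Thus $R(C'\cup\{i\})=R(C')$ and $\delta_{i-1}=0$. By \eqref{eq:signs}, the latter implies $W_{i-1}(C')=0$. But then rule (b) puts $(i,0)$ into $T_R(C')$, a contradiction.

For the second assertion, let $a$ be the number of steps towards zero in the walk of $C$. Each of them decreases $|W|$ by one, and every other step increases $|W|$ by one. Since $W_0(C)=-R(C)$ and $W_n(C)=2|C|-n-R(C)$, we get
\begin{equation}\label{eq:count}
n-2a=|W_n(C)|-|W_0(C)|\ge\bigl|2|C|-n\bigr|-2|R(C)|\,,
\end{equation}
which rearranges to the stated bound.
\end{proof}

\begin{remark}
The constant function $R=n$ teaches each concept by its positive examples, and $R=-n$ teaches it by its negative examples. For $R(C)=|C|-\lfloor n/2\rfloor$, rule (b) never applies, and the equality in \eqref{eq:count} shows that $|T_R(C)|\le\lceil n/2\rceil$. For $n=2$, this last choice gives exactly the mapping with which \citet{KSZ19} show that $\NCTD(\cP_2)=1$.
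\end{remark}

The two rules make opposite demands on $R$. Rule (a) is cheap if $|R|$ is small. Rule (b) is cheap if $R$ reacts to almost every instance at which the walk leaves zero. We reconcile them by averaging truncated sums over many scales. A truncated sum fails to react only if the walk travels far within the corresponding interval, and a packing argument shows that few zeros of a walk are close to such long trips at many scales.

\begin{theorem}\label{thm:minority}
There is a function $\rho(n)=O(n/\sqrt{\log n})$ such that, for every $n$, the class $\cP_n$ has a non-clashing teacher mapping $T$ with
\[
|T(C)|\le\min\{|C|,n-|C|\}+\rho(n)\qquad\mbox{for all }C\subseteq[n]\,.
\]
\end{theorem}

\begin{proof}
Let $q\ge1$ be an integer, let $J=q^2$, and assume first that $n$ is a multiple of $q2^{J+1}$. We show that the additive term $9n/q$ can be achieved.

For $j=1,\ldots,J$, let $h_j=2^{j+1}$, and partition $[n]$ into intervals of length $qh_j$, called the \emph{blocks of level $j$}. For a block $I$ of level $j$, let
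\[
s_I(C)=\sum_{i\in I}\sigma_i(C)\qquad\mbox{and}\qquad
\bar s_I(C)=\max\bigl\{-h_j,\min\{h_j,s_I(C)\}\bigr\}\,.
\]
Summing over the blocks of all levels, we define
\[
R(C)=\Bigl\lfloor\frac1J\sum_I\bar s_I(C)\Bigr\rfloor\,.
\]
This function is monotone, so $T_R$ is non-clashing. Each level contributes at most $n/q$ to the sum in absolute value, and $n/q$ is an integer. Hence $|R(C)|\le n/q$. By Lemma~\ref{lem:walk}, it remains to show that rule (b) contributes at most $8n/q$ examples.

Fix $C$ and write $W_i=W_i(C)$. Call a block $I$ of level $j$ \emph{saturated} if $|s_I(C)|\ge h_j$. Call it \emph{critical} if it is saturated and contains an instance $i$ with $W_{i-1}=0$.

Suppose that rule (b) applies to $i$, and let $I$ be an unsaturated block of level $j$ containing $i$. Both $s_I(C)$ and $h_j$ are even, so $|s_I(C)|\le h_j-2$, and adding $i$ to $C$ increases $\bar s_I$ by $2$. If $i$ belonged to at least $J/2$ unsaturated blocks, then adding $i$ would increase $\sum_I\bar s_I$ by at least $J$, and hence $R$ by at least $1$. This is excluded by rule (b). Therefore $i$ belongs to more than $J/2$ saturated blocks, all of which are critical.

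We now bound the total length of the critical blocks. Define the \emph{height} of an instance $i$ as $\max\{|W_{i-1}|,|W_i|\}$. Let $I=\{u+1,\ldots,v\}$ be a critical block of level $j$. As $|W_v-W_u|\ge2^{j+1}$, one of $|W_u|$ and $|W_v|$ is at least $2^j$. On the other hand, one of $W_u,\ldots,W_v$ is zero. Since the walk has unit steps, $I$ contains an instance of each of the heights $1,\ldots,2^j$. Consequently, the set $I^*$ of instances in $I$ with height in $(2^{j-1},2^j]$ has size at least $2^{j-1}=|I|/(4q)$. The sets $I^*$ are pairwise disjoint, because blocks of the same level are disjoint and different levels use disjoint ranges of heights. Thus
\[
\sum_{I\text{ critical}}|I|\le4q\sum_{I\text{ critical}}|I^*|\le4qn\,.
\]
It follows that rule (b) applies to at most $4qn/(J/2)=8n/q$ instances, as required.

For arbitrary $n\ge16$, let $q=\lfloor\frac12\sqrt{\log n}\rfloor$, and let $n'$ be the largest multiple of $q2^{q^2+1}$ not exceeding $n$. Teach $C\cap[n']$ as above, and add the labels of all other instances. This creates no clashes, and the additive term is at most $9n/q+q2^{q^2+1}=O(n/\sqrt{\log n})$. For $n<16$ we present all labels and take $\rho(n)=n$.
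\end{proof}

\begin{remark}\label{rem:sqrt}
An additive term cannot be avoided. The average of $\min\{|C|,n-|C|\}$ over $\cP_n$ is $n/2-\Theta(\sqrt n)$, whereas $\ANCTD(\cP_n)=n/2$. So any valid $\rho$ satisfies $\rho(n)=\Omega(\sqrt n)$.
\end{remark}

\section{The Largest Value of $\NCTD$}

In this section, concept classes are finite or countably infinite, and domains are arbitrary. A \emph{prior} on $\cC$ is a function $p:\cC\to(0,1]$ with $\sum_{C\in\cC}p(C)\le1$. For $\cK\subseteq\cC$, we write $p(\cK)=\sum_{C\in\cK}p(C)$.

\subsection{Selecting Instances}

Theorem~\ref{thm:minority} charges most for label patterns in which both labels are frequent. We therefore look for instances on which each such pattern is improbable. The next lemma finds them in any sufficiently large set of instances.

\begin{lemma}\label{lem:select}
For every $n\ge1$ there is an integer $M(n)\ge n$ with the following property. Let $\mu$ be a probability distribution on a concept class. Then any set of $M(n)$ instances contains distinct instances $x_1,\ldots,x_n$ such that, for every $b\in\{0,1\}^n$,
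\[
\mu(x_1=b_1,\ldots,x_n=b_n)\le2^{1-nH(w/n)}\,,\qquad\mbox{where }w=b_1+\cdots+b_n\,.
\]
\end{lemma}

\begin{proof}
We view instances as random variables, and use the inner product $\langle f,g\rangle=\E_\mu[fg]$ and its norm. Let $r=n^28^n+n$. Colour each pair of instances $y,z$ with the number $\lfloor r\|y-z\|^2\rfloor\in\{0,\ldots,r\}$. By Ramsey's theorem, if $M(n)$ is large enough, there is a set $Y$ of $r$ instances all of whose pairs have the same colour. Thus there is a $\lambda\in[0,1]$ such that $\|y-z\|^2=\lambda+e_{yz}$ with $0\le e_{yz}<1/r$, for all distinct $y,z\in Y$. For real numbers $(a_y)_{y\in Y}$ with sum zero, it follows that
\begin{equation}\label{eq:simplex}
\Bigl\|\sum_ya_y\,y\Bigr\|^2
=-\frac12\sum_{y\ne z}a_ya_z\|y-z\|^2
\le\frac\lambda2\sum_ya_y^2+\frac1{2r}\Bigl(\sum_y|a_y|\Bigr)^2
\le\sum_ya_y^2\,,
\end{equation}
where the sum over $y\neq z$ ranges over ordered pairs.

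Let $\theta=\frac1r\sum_{y\in Y}y$, a random variable with values in $[0,1]$. Given any random variable $\varphi$ with values in $[0,1]$, put $a_y=\langle y-\theta,\varphi\rangle$. These numbers have sum zero, so \eqref{eq:simplex} and the Cauchy--Schwarz inequality give
\[
\sum_ya_y^2=\Bigl\langle\sum_ya_y\,y,\varphi\Bigr\rangle\le\Bigl(\sum_ya_y^2\Bigr)^{1/2}\,.
\]
Hence $\sum_ya_y^2\le1$. In particular, at most $n^24^n$ instances $y\in Y$ satisfy $|\langle y-\theta,\varphi\rangle|>2^{-n}/n$.

We now choose $x_1,\ldots,x_n\in Y$ in turn. Write $f^{(1)}=f$ and $f^{(0)}=1-f$. Once $x_1,\ldots,x_{j-1}$ have been chosen, define
\[
\varphi_{j,b}=\prod_{i<j}x_i^{(b_i)}\prod_{i>j}\theta^{(b_i)}\qquad\mbox{for }b\in\{0,1\}^n\,.
\]
Since $r>2^n\cdot n^24^n+(j-1)$, there is an unused $x_j\in Y$ with $|\langle x_j-\theta,\varphi_{j,b}\rangle|\le2^{-n}/n$ for all $b$.

Fix $b$, and let $E_j=\E_\mu\bigl[\prod_{i\le j}x_i^{(b_i)}\prod_{i>j}\theta^{(b_i)}\bigr]$. Then $E_n$ is the probability to be bounded, and $E_j-E_{j-1}=\pm\langle x_j-\theta,\varphi_{j,b}\rangle$. Moreover, $E_0=\E_\mu[\theta^w(1-\theta)^{n-w}]\le2^{-nH(w/n)}$, because $t^w(1-t)^{n-w}$ is maximal on $[0,1]$ at $t=w/n$. We conclude that $E_n\le2^{-nH(w/n)}+2^{-n}\le2^{1-nH(w/n)}$.
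\end{proof}

\subsection{Splittings That Gain Almost Two Bits per Example}

\begin{lemma}\label{lem:split}
For every integer $k\ge64$ there is an integer $B(k)\ge k$ with the following property. Every class $\cC$ with a prior $p$ has a splitting $(\cC_j,S_j)_j$ in which all samples have size at most $B(k)$, and in which every cell with more than one concept satisfies
\begin{equation}\label{eq:gain}
1\le|S_j|\le\Bigl(\frac12+\frac2k\Bigr)\log\frac{p(\cC)}{p(\cC_j)}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=\frac12+\frac2k<1$. We first note that
\begin{equation}\label{eq:entropy}
t+\frac2k\le\alpha H(t)\qquad\mbox{for }\frac1k\le t\le\frac12\,.
\end{equation}
By concavity it suffices to check the endpoints. At $t=\frac12$ equality holds, and $\alpha H(\frac1k)\ge\frac{\log k}{2k}\ge\frac3k$.

Since $\rho(n)=o(n)$, we can fix a multiple $n$ of $k$ such that $g=n/k$ satisfies $\rho(n-2g)\le g-1$. Let $B(k)=M(n)$.

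\medskip
\noindent\emph{Claim.} For every non-empty $\cK\subseteq\cC$, there are a sample $S$ with $\cK[S]\ne\emptyset$ and a splitting of $\cK[S]$ such that all its samples contain $S$ and have size at most $B(k)$, and all its cells with more than one concept satisfy \eqref{eq:gain}.

\medskip
To prove the claim, let $\mu=p/p(\cK)$ be the induced distribution on $\cK$. As $p(\cK)\le p(\cC)$, it suffices to establish \eqref{eq:gain} with $1/\mu(\cC_j)$ in place of $p(\cC)/p(\cC_j)$.

Case 1. The instances induce fewer than $M(n)$ distinct functions on $\cK$. Choose one instance for each function. Let $S=\emptyset$, make each concept a cell, and give it its labels on the chosen instances. These labels determine the concept within $\cK$.

Case 2. There are instances $x,y$ with $0<\mu(x=0,y=1)\le\frac1{16}$. Let $S=\{(x,0),(y,1)\}$, and use the single cell $\cK[S]$ with sample $S$. Then $|S|=2\le\frac12\log(1/\mu(\cK[S]))$.

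Case 3. Neither of the previous cases applies. Take $M(n)$ instances that induce distinct functions on $\cK$, and select $x_1,\ldots,x_n$ among them by Lemma~\ref{lem:select}. All concepts in $\cK$ have positive probability and Case 2 fails, so any two of the $x_i$ differ with probability greater than $\frac1{16}$. A concept that contains exactly $w$ of the $x_i$ distinguishes $w(n-w)$ pairs of them. By averaging, some concept $C^*\in\cK$ has $w(n-w)>n(n-1)/32$. Both factors are then at most $n-1$, and hence both exceed $n/32\ge g$. Let $S$ consist of $g$ positive and $g$ negative examples of $C^*$, taken from $x_1,\ldots,x_n$. Then $C^*\in\cK[S]$.

Split $\cK[S]$ along the other $n-2g$ selected instances, using the mapping from Theorem~\ref{thm:minority}, and add $S$ to each sample. The resulting samples have between $2g$ and $n$ elements. Each cell $\cC_j$ consists of the concepts in $\cK$ that have one particular label pattern on $x_1,\ldots,x_n$. Let $u$ be the number of occurrences of the rarer label in this pattern, so that $g\le u\le n/2$. Outside $S$, the rarer label occurs $u-g$ times. Therefore
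\[
|S_j|\le2g+(u-g)+(g-1)=u+2g-1
\le\alpha nH(u/n)-1\le\alpha\bigl(nH(u/n)-1\bigr)\le\alpha\log\frac1{\mu(\cC_j)}\,.
\]
Here we used \eqref{eq:entropy} with $t=u/n$, and then Lemma~\ref{lem:select} together with $H(t)=H(1-t)$. This proves the claim.

\medskip
Now start with $\cK=\cC$, apply the claim, replace $\cK$ by $\cK\setminus\cK[S]$, and repeat. If $\cC$ is infinite, continue transfinitely, taking the intersection of the previous classes at limit stages. Every application removes a concept, so the class is eventually exhausted. The cells and samples from all stages together form a splitting of $\cC$. Indeed, for cells from the same stage, the required condition holds by the claim. For cells from different stages, the sample of the earlier cell contains the set $S$ of its stage, and every concept in the later cell is inconsistent with that set.
\end{proof}

\subsection{The Main Theorem and Its Consequences}

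\begin{theorem}\label{thm:main}
There is a function $\eta:[0,\infty)\to[0,\infty)$ with $\eta(\ell)=o(\ell)$ as $\ell\to\infty$ such that the following holds. For every finite or countable class $\cC$ and every prior $p$ on $\cC$, there is a non-clashing teacher mapping $T$ for $\cC$ with
\[
|T(C)|\le\frac12\log\frac1{p(C)}+\eta\Bigl(\log\frac1{p(C)}\Bigr)\qquad\mbox{for all }C\in\cC\,.
\]
\end{theorem}

\begin{proof}
For $\ell\ge0$, let $\kappa(\ell)$ be the largest integer $k\ge64$ with $B(k)\le B(64)+\sqrt\ell$. The function $\kappa$ is non-decreasing and tends to infinity. We may assume that $|\cC|>1$. Starting with $\cK=\cC$, split $\cK$ by Lemma~\ref{lem:split} with parameter $k=\kappa(\log(1/p(\cK)))$, and treat every cell with more than one concept in the same way.

Fix $C\in\cC$ and let $\ell=\log(1/p(C))$. Let $\cC=\cK_0\supseteq\cK_1\supseteq\cdots$ be the successive cells that contain $C$, let $S_s$ be the sample attached to $\cK_s$ for $s\ge1$, and let $\ell_s=\log(1/p(\cK_s))$. Then $0\le\ell_0\le\ell_1\le\cdots\le\ell$. Every $S_s$ has size at most $B(64)+\sqrt\ell$, and as long as $\cK_s\ne\{C\}$, we have
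\begin{equation}\label{eq:step}
1\le|S_s|\le\Bigl(\frac12+\frac2{\kappa(\ell_{s-1})}\Bigr)(\ell_s-\ell_{s-1})\le\ell_s-\ell_{s-1}\,.
\end{equation}
Hence the sequence reaches $\cK_t=\{C\}$ for some finite $t$. We set $T(C)=S_1\cup\cdots\cup S_t$. Any two concepts are placed in different cells of one of the splittings, and the samples of these cells prevent them from clashing. So $T$ is a non-clashing teacher mapping.

To bound $|T(C)|$, we distinguish three kinds of indices $s$. The index $t$, and the at most one index with $\ell_{s-1}<\sqrt\ell\le\ell_s$, together contribute at most $2B(64)+2\sqrt\ell$ examples. By \eqref{eq:step}, the indices $s<t$ with $\ell_s<\sqrt\ell$ contribute at most $\sqrt\ell$. Again by \eqref{eq:step}, the indices $s<t$ with $\ell_{s-1}\ge\sqrt\ell$ contribute at most $(\frac12+2/\kappa(\sqrt\ell))\,\ell$. The theorem follows with
\[
\eta(\ell)=\frac{2\ell}{\kappa(\sqrt\ell)}+3\sqrt\ell+2B(64)\,.\qedhere
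\]
\end{proof}

We can now answer the question posed in the introduction. The lower bound below also shows that the constant $\frac12$ in Theorem~\ref{thm:main} is optimal.

\begin{corollary}\label{cor:main}
As $m\to\infty$, we have $\max\{\NCTD(\cC)\mid|\cC|=m\}=(\frac12+o(1))\log m$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $p=1/m$. For the lower bound, take any class of $m$ concepts that contains $\cP_{\lfloor\log m\rfloor}$, and apply Proposition~\ref{prop:powerset}.
\end{proof}

\begin{corollary}
Suppose that the concepts of $\cC$ are described by distinct binary strings. Then $\cC$ has a non-clashing teacher mapping that uses at most $L/2+o(L)$ examples for every concept whose description has length $L$.
\end{corollary}

\begin{proof}
Give such a concept the weight $2^{-L}/((L+1)(L+2))$. These weights sum to at most $1$, so Theorem~\ref{thm:main} applies.
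\end{proof}

Computing $\NCTD$ is NP-hard \citep{KSZ19}. Teachers that come close to the worst-case bound can nonetheless be constructed efficiently.

\begin{corollary}
For every $\varepsilon>0$, there are a constant $B$ and a polynomial-time algorithm that, given the incidence matrix of a finite class $\cC$, returns a non-clashing teacher mapping with at most $(\frac12+\varepsilon)\log|\cC|+B$ examples per concept.
\end{corollary}

\begin{proof}
Run the recursion from the proof of Theorem~\ref{thm:main} with the uniform prior and one fixed parameter $k\ge\max\{64,2/\varepsilon\}$. Summing \eqref{eq:gain} along the cells that contain a concept gives the bound with $B=B(k)$. The recursion has depth at most $\log|\cC|+1$, and at each depth the claim in Lemma~\ref{lem:split} is applied at most $|\cC|$ times. Cases 1 and 2 of the claim are recognized by inspecting all pairs of instances. In Case 3, the numbers $n$ and $M(n)$ are constants, so $x_1,\ldots,x_n$ and $C^*$ can be found by exhaustive search.
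\end{proof}

\begin{remark}
In Lemma~\ref{lem:split} one can take $n=2^{O(k^2)}$, and the standard bounds on Ramsey numbers make $M(n)$ doubly exponential in $n$. Our proof therefore gives only $\eta(\ell)=O(\ell/\sqrt{\log\log\log\ell})$. For classes of any practical size, Proposition~\ref{prop:explicit} is the better bound.
\end{remark}

\begin{remark}
Both labels are needed for our results. Consider the class of $m$ concepts formed by the set $[m-1]$ and its subsets of size $m-2$. If only positive examples may be used, the full set clashes with one of the subsets unless it is given all $m-1$ examples. This is a case of the dominance bound of \citet{KSZ19}.
\end{remark}

\section{Conclusions}

Among the classes of $m$ concepts, the worst case for recursive teaching is $\lfloor\log m\rfloor$ examples. We have shown that optimal collusion-free teaching asymptotically halves this number. The factor of two that \citet{KSZ19} observed on the powerset is thus a property of the no-clash model, and it can be realized for every class and, concept by concept, for every prior.

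The main question that we leave open is the size of the lower-order term. Does $\NCTD(\cC)\le\frac12\log|\cC|+O(1)$ hold for all finite classes, or even $\NCTD(\cC)\le\lceil\frac12\log|\cC|\rceil$? By Theorem~\ref{thm:average}, a counterexample cannot be certified by any lower bound that also applies to the $\ANCTD$ of a subclass, such as the average-degree bound of \citet{KSZ19}. A related problem is to find the smallest additive term in Theorem~\ref{thm:minority}, which lies between $\Omega(\sqrt n)$ and $O(n/\sqrt{\log n})$.

\begin{thebibliography}{99}

\bibitem[Aldous(1985)]{A85}
D.~J. Aldous.
Exchangeability and related topics.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Mathematics 1117. Springer, 1985.

\bibitem[Ben-Zwi and Wolfovitz(2010)]{BW10}
O.~Ben-Zwi and G.~Wolfovitz.
A hat trick.
In \emph{Fun with Algorithms (FUN)}, 2010.

\bibitem[Benevides et~al.(2026)]{BCIM26}
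F.~Benevides, A.~da~Cunha, A.~Ibiapina, and R.~F. Moura.
Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression.
arXiv:2612.21318, 2026.

\bibitem[Doliwa et~al.(2014)]{DFSZ14}
T.~Doliwa, G.~Fan, H.~U. Simon, and S.~Zilles.
Recursive teaching dimension, VC-dimension and sample compression.
\emph{Journal of Machine Learning Research}, 15:3107--3131, 2014.

\bibitem[Fallat et~al.(2023)]{FKSSZ23}
S.~Fallat, D.~Kirkpatrick, H.~U. Simon, A.~Soltani, and S.~Zilles.
On batch teaching without collusion.
\emph{Journal of Machine Learning Research}, 24(40):1--33, 2023.

\bibitem[Feige(2004)]{F04}
U.~Feige.
You can leave your hat on (if you guess its color).
Technical report, Weizmann Institute of Science, 2004.

\bibitem[Goldman and Mathias(1996)]{GM96}
S.~A. Goldman and H.~D. Mathias.
Teaching a smarter learner.
\emph{Journal of Computer and System Sciences}, 52(2):255--267, 1996.

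\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri.
Refuting the RTD, NCTD, and stable sample compression conjectures.
arXiv:2612.23478, 2026.

\bibitem[Hu et~al.(2017)]{HWLW17}
L.~Hu, R.~Wu, T.~Li, and L.~Wang.
Quadratic upper bound for recursive teaching dimension of finite VC classes.
In \emph{Conference on Learning Theory (COLT)}, pages 1147--1156, 2017.

\bibitem[Kirkpatrick et~al.(2019)]{KSZ19}
D.~Kirkpatrick, H.~U. Simon, and S.~Zilles.
Optimal collusion-free teaching.
In \emph{Algorithmic Learning Theory (ALT)}, pages 506--528, 2019.
Results are cited from the extended version, arXiv:1903.04012.

\bibitem[Kuzmin and Warmuth(2007)]{KW07}
D.~Kuzmin and M.~K. Warmuth.
Unlabeled compression schemes for maximum classes.
\emph{Journal of Machine Learning Research}, 8:2047--2081, 2007.

\bibitem[Moran et~al.(2015)]{MSWY15}
S.~Moran, A.~Shpilka, A.~Wigderson, and A.~Yehudayoff.
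Teaching and compressing for low VC-dimension.
arXiv:1502.06187, 2015.

\bibitem[Simon(2023)]{S23}
H.~U. Simon.
Tournaments, Johnson graphs, and NC-teaching.
In \emph{Algorithmic Learning Theory (ALT)}, 2023. arXiv:2205.02792.

\bibitem[Trotter and Winkler(1998)]{TW98}
W.~T. Trotter and P.~Winkler.
Ramsey theory and sequences of random variables.
\emph{Combinatorics, Probability and Computing}, 7(2):221--238, 1998.

\bibitem[Zilles et~al.(2011)]{ZLHZ11}
S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich.
Models of cooperative teaching and learning.
\emph{Journal of Machine Learning Research}, 12:349--384, 2011.

\end{thebibliography}

\end{document}
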